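# Groupwise Dimension Reduction with Many Groups: Minimax Rates and an Exponential Gain for Monotone Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Groupwise dimension reduction replaces each known group of predictors by a few indices, and is usually recommended for its interpretability. We show that it can also change the required sample size from exponential to polynomial. Consider $p$ normal predictors in $g$ groups of equal size at least four, with bounded collinearity between groups. Let the response be stochastically increasing in one index per group, through an otherwise arbitrary link. From $n$ observations, a closed-form direct sum envelope estimator loses regression information of order at most $\sqrt{gp/n}$, with no condition on smoothness, additivity or signal strength. This rate is minimax once $g$ exceeds a constant multiple of $\log n$. If the groups are unknown, every method that reduces the dimension to $(p-g)/2$ or less has a constant worst-case loss unless $n$ is exponential in $g$. In the same regime we find the minimax price of inaccurate group labels. The rate for known groups extends to unequal groups and to nonmonotone multiple-index links under a bound on cancellation.

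**Keywords:** Central subspace; Direct sum envelope; Groupwise dimension reduction; Minimax rate; Multiple-index models; Sliced inverse regression

## 1 Introduction

The predictors of a large regression often come from separate sources. In the temperature reconstruction of Guo, Li, Lu and Li (2015), 116 climate proxies belong to six types, such as tree rings and ice cores, and 149 annual temperatures are available. That analysis extracted one index from each type. Six indices are many by the standards of sufficient dimension reduction (SDR), and it is natural to ask whether knowing the groups is what makes such a task feasible.

SDR seeks a subspace $\mathcal T$ such that the projection $P_{\mathcal T}X$ retains all the information in the predictor $X$ about the response $Y$. Its best-known method, sliced inverse regression (SIR; Li, 1991), deteriorates as the number $d$ of indices grows. Minimax rates for estimating the subspace are governed by the $d$th eigenvalue of the SIR matrix (Lin et al., 2021). Huang, Tian and Lin (2023) showed that this eigenvalue is typically exponentially small in $d$ when the link is drawn from a Gaussian process.

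Group structure was brought into SDR by Li (2009) and Li, Li and Zhu (2010). Guo et al. (2015) introduced the direct sum envelope, which is the smallest subspace that contains a given SDR estimate and respects the groups. Their work leaves three questions. How much is gained by knowing the groups? What can be done when the groups are unknown or inaccurate? How far can the conditions on the predictor distribution be relaxed? The last two are raised in their Discussion.

In this article we address these questions when the number $g$ of groups is large. We judge a reduction by the regression information that it loses. The main case is that of normal predictors with bounded collinearity between groups, equal group sizes of at least four, and a link that is monotone in one index per group. If $g\ge C\log(2n)$, the minimax loss among reductions to dimension at most $(p-g)/2$ has order

$$\min\Big\{1,\ \sqrt{gp/n}+g\rho\Big\}.\tag{1}$$

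Here $\rho$ measures how much of each index falls outside its assigned group, and either $\rho=0$ or $2\sqrt{g/p}\le\rho\le1$. A direct sum envelope estimator attains (1) by using the group labels as given. Thus order $gp$ observations suffice with correct groups, while $e^{cg}$ are necessary without them. The lower bound applies to all estimators, whatever their computational cost.

Our results relate to several lines of work. First, the minimax theory cited above concerns distances between subspaces and needs a lower bound on an eigenvalue. Our upper bounds need none. Second, for multiple-index models, Damian, Lee and Bruna (2025) characterize the sample complexity of efficient learning with a fixed number of indices. Gamarnik and Gaudio (2020) treat monotone links with a fixed number of indices, under sparsity, smoothness and a nondegenerate average Hessian. For a growing number of indices, Waber et al. (2026) show that a known symmetry saves a polynomial factor for online stochastic gradient descent. The separation here is exponential and is not tied to an algorithm.

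Finally, our proofs build on existing tools. Poincaré inequalities are used to control reduction error in the active subspace literature (Constantine, Dow and Wang, 2014). We use the $L^1$ form of Pisier (1986), together with the familiar identity between influences and linear coefficients of monotone functions (see Keller, Mossel and Sen, 2012). Our least favorable links are Poisson analogues of the random increasing sets of Talagrand (1996). Such sets, and the device of hiding a separate function on each piece, were used for lower bounds on testing and learning monotone functions by Belovs and Blais (2016), Chen, Waingarten and Xie (2017), and Black (2024). The feature we add is that the random link averages exactly to a single-index model, which conceals the groups.

Section 2 defines the loss, and Section 3 bounds it by the residual of the envelope. Section 4 gives the estimator and the minimax rate. Section 5 treats unknown and misspecified groups, and Section 6 non-normal predictors. Section 7 concludes. Proofs are in the Appendix.

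## 2 Information loss

Split $X\in\mathbb R^p$ into groups $X^{(1)},\dots,X^{(g)}$ of sizes $p_1,\dots,p_g$, and write $v^{(\ell)}$ for the corresponding block of any vector $v$. Let $\mathcal S_\ell$ be the coordinate subspace of group $\ell$, identified with $\mathbb R^{p_\ell}$. We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $C_0$ is one sufficiently large absolute constant.

Except in Section 6, we make the following assumption. Let $\Sigma_\ell$ and $\Omega_\ell$ be the $\ell$th diagonal blocks of $\Sigma$ and $\Sigma^{-1}$.

**Assumption 1.** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and nonsingular, and $\nu(\Sigma):=\max_\ell\lambda_{\max}(\Sigma_\ell\Omega_\ell)\le\nu$.

The number $\nu(\Sigma)$ equals $1/(1-r^2)$, where $r$ is the largest canonical correlation between a group and the remaining predictors. Correlation within a group is unrestricted.

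After an increasing transformation, we may take $Y\in[0,1]$. Fix a probability measure $Q$ on $[0,1)$, which plays the role of the cut points in slicing. Put

$$F(x,y)=P(Y>y\mid X=x),\qquad \|h\|_{L^1}=\int E|h(X,y)|\,Q(dy).$$

**Definition 1.** The *information loss* of a subspace $\mathcal T\subseteq\mathbb R^p$ is

$$\Delta(\mathcal T)=\int E\big|P(Y>y\mid X)-P(Y>y\mid P_{\mathcal T}X)\big|\,Q(dy).$$

We have $0\le\Delta\le1$. For uniform $Q$, $\Delta(\mathcal T)=0$ if and only if $Y\perp\!\!\!\perp X\mid P_{\mathcal T}X$. For $Y\in\{0,1\}$ and any $Q$, the loss is the expected total variation distance between the two conditional laws. The *groupwise central subspace* of Guo et al. (2015) is the smallest direct sum $\mathcal T_1^*\oplus\dots\oplus\mathcal T_g^*$, with $\mathcal T_\ell^*\subseteq\mathcal S_\ell$, for which this conditional independence holds.

Our leading example is the *monotone index model*

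$$F(x,y)=f(\beta_1^\top x,\dots,\beta_g^\top x;\,y),\qquad f\text{ nondecreasing in each index},\tag{2}$$

with nonzero vectors $\beta_\ell$. It *conforms to the groups* if $\beta_\ell\in\mathcal S_\ell$ for every $\ell$. Decreasing effects are absorbed in the sign of $\beta_\ell$. The link may be discontinuous, may have interactions of every order, and may depend weakly or not at all on some indices.

## 3 Population-level envelope inequality

We use the cumulative form of inverse regression (Zhu, Zhu and Feng, 2010),

$$U(y)=\Sigma^{-1}E\{X\,1(Y>y)\}.$$

For smooth $F$, the number $v^\top U(y)$ is the average derivative of $F$ along $v$. We compare it with the average absolute derivative. To allow rough links, let $F_t(x,y)=EF(tx+\sqrt{1-t^2}\,X,y)$ and define

$$V(v)=\sup_{0<t<1}\|v^\top\nabla F_t\|_{L^1}.$$

This is a seminorm in $v$, possibly infinite.

**Lemma 1.** *Suppose Assumption 1 holds.*

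*(a) If $F$ is nondecreasing along $v$, then $v^\top U(y)\ge0$ and $V(v)=\int v^\top U\,dQ$. If $F$ is constant along $v$, both quantities vanish.*

*(b) For any subspace $\mathcal T$, we have $\Delta(\mathcal T)\le(\pi/2)\,EV(W)$, where $W=X-E(X\mid P_{\mathcal T}X)$.*

The next assumption limits the cancellation between positive and negative effects of a group.

**Assumption 2.** There are finite numbers $K_\ell\ge1$ such that

$$V(v)\le K_\ell\Big\{\int(v^\top U)^2dQ\Big\}^{1/2}\qquad\text{for all }v\in\mathcal S_\ell,\quad \ell=1,\dots,g.$$

It places no lower bound on the size of any effect, and it allows nonmonotone links and several indices per group. By Lemma 1(a), a conforming monotone index model satisfies it with every $K_\ell=1$.

For $b\in\mathbb R^{p_\ell}$, a function $A:[0,1)\to\mathbb R^{p_\ell}$ and a subspace $\mathcal T_\ell\subseteq\mathcal S_\ell$, set

$$|b|_\ell^2=b^\top\Sigma_\ell b,\qquad \|A\|_\ell^2=\int|A|_\ell^2\,dQ,\qquad D_\ell^2(A,\mathcal T_\ell)=\int\min_{b\in\mathcal T_\ell}|A(y)-b|_\ell^2\,Q(dy).$$

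**Theorem 1.** *Under Assumptions 1 and 2, for all subspaces $\mathcal T_\ell\subseteq\mathcal S_\ell$,*

$$\Delta(\mathcal T_1\oplus\dots\oplus\mathcal T_g)\le\frac\pi2\sum_{\ell=1}^gK_\ell\,D_\ell(U^{(\ell)},\mathcal T_\ell).$$

Thus a direct sum that nearly encloses $U$ is nearly sufficient, and the direct sum envelope of $U$ has zero loss. The span of $U$ itself can be much smaller. In a conforming model (2) with binary $Y$, it is at most a line, yet its envelope is the whole groupwise central subspace, of dimension up to $g$. In particular, the condition for equality in Theorem 1 of Guo et al. (2015) is sufficient but not necessary.

## 4 Sample-level algorithm and its optimality

### 4.1 Algorithm

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $d_\ell\le p_\ell$ be working dimensions.

*Step 1.* Compute $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\hat U(y)=\hat\Sigma^{-1}n^{-1}\sum_iX_i1(Y_i>y)$.

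*Step 2.* For each $\ell$, find the $d_\ell$ leading eigenvectors of $\hat\Sigma_\ell^{1/2}\big(\int\hat U^{(\ell)}\hat U^{(\ell)\top}dQ\big)\hat\Sigma_\ell^{1/2}$.

*Step 3.* Multiply them by $\hat\Sigma_\ell^{-1/2}$ and call their span $\hat{\mathcal E}_\ell$. Return $\hat{\mathcal E}=\hat{\mathcal E}_1\oplus\dots\oplus\hat{\mathcal E}_g$.

If $\hat\Sigma$ is singular, return any direct sum of these dimensions.

This is a closed-form variant of the groupwise SIR of Guo et al. (2015), and is close to the structured least squares of Liu, Chiaromonte and Li (2017). The groups enter Step 1 jointly, so it differs from running SIR on each group separately.

### 4.2 Upper bound

Let $\mathcal P$ be the class of distributions that satisfy Assumptions 1 and 2 with $\dim\mathcal T_\ell^*\le d_\ell$, and put

$$R=\sum_{\ell=1}^gK_\ell\sqrt{p_\ell/n}.$$

**Lemma 2.** *Suppose Assumption 1 holds and $n\ge16p$. The event $\mathcal A=\{\Sigma/4\preceq\hat\Sigma\preceq9\Sigma/4\}$ has probability at least $1-2e^{-n/32}$, and*

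$$E\big(\|\hat U^{(\ell)}-U^{(\ell)}\|_\ell^2\,1_{\mathcal A}\big)\le C\nu p_\ell/n .$$

**Theorem 2.** *For all $n$ and $g$, $\ \sup_{\mathcal P}E\Delta(\hat{\mathcal E})\le C\min(1,\sqrt\nu\,R)$.*

### 4.3 Lower bound

For equal groups and $K_\ell=1$, we have $R=\sqrt{gp/n}$. Counting the unknown coefficients would suggest $\sqrt{p/n}$, but the extra factor is unavoidable.

**Theorem 3.** *Let $g\ge C_0\log(2n)$, $\nu\ge2$ and $1\le d_\ell\le p_\ell/2$. Every estimator $\hat{\mathcal T}=\bigoplus_\ell\hat{\mathcal T}_\ell$ with $\hat{\mathcal T}_\ell\subseteq\mathcal S_\ell$ and $\dim\hat{\mathcal T}_\ell\le p_\ell/2$ satisfies*

$$\sup_{\mathcal P}E\Delta(\hat{\mathcal T})\ge c\min(1,R).$$

*If $g\ge C_0\log^2(2n)$, the supremum may be restricted to $\Sigma=I_p$. In either case, if all $K_\ell=1$, it may be restricted to conforming monotone index models. If in addition the groups have equal size, the bound holds for every subspace estimator of dimension at most $p/2$.*

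All our lower bounds use one construction. For an integer $k$ and $k^{-1/2}\le\lambda\le1$, let $\Pi$ be a Poisson process on $\mathbb R^k$ with intensity $\lambda^k\exp(\lambda\mathbf 1^\top t)\,dt$. Let $N(z)$ be the number of its points in the orthant $O(z)=\{t:t\le z\text{ coordinatewise}\}$. Then $N$ is nondecreasing, and $N(z)$ is Poisson with mean

$$\Lambda(z)=\exp(\lambda\mathbf 1^\top z).$$

Let $Z$ and $Z'$ be independent normal vectors with mean zero and covariance

$$\Gamma=I_k-\{1-(\lambda^2k)^{-1}\}\mathbf 1\mathbf 1^\top/k .$$

This choice makes $\log\Lambda(Z)$ standard normal. To each point of $\Pi$ attach its *cell*, the set of $z$ for which it is the only point in $O(z)$. The cells $B_1,B_2,\dots$ partition $\{N=1\}$. Write $z\wedge z'$ for the coordinatewise minimum.

**Lemma 3.** *We have $\vartheta:=E\Lambda(Z\wedge Z')\le2\sqrt k\,e^{-\lambda k/3}$. Moreover, some realization of $\Pi$ satisfies*

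$$\alpha:=\sum_jP(Z\in B_j)\ge0.06,\qquad \chi:=\sum_jP(Z\in B_j)^2\le20\vartheta .$$

The cells therefore carry a fixed share of the population, but a sample of moderate size rarely visits the same cell twice. A link can depend on a different group in each cell, and the sample reveals only the average of these dependences.

## 5 Unknown or misspecified group structure

In this section $g\ge2$ and all groups have size $q\ge4$, so that $p=gq$.

### 5.1 Unknown groups

For $g^{-1/2}\le\lambda\le1$, let

$$\Sigma_{[\lambda]}=I_p-\{1-(\lambda^2g)^{-1}\}\mathbf 1\mathbf 1^\top/p .$$

For every partition into groups of size $q$, we have $\nu(\Sigma_{[\lambda]})\le2$. At $\lambda=g^{-1/2}$ this matrix is the identity. At $\lambda=1$ its pairwise correlations are of order $1/p$, and it has one eigenvalue equal to $1/g$.

**Theorem 4.** *Let $X\sim N(0,\Sigma_{[\lambda]})$. There is a random nondecreasing function $f:\mathbb R^g\to\{0,1\}$ with the following properties. Take any partition of the predictors into $g$ sets of size $q$. Let $Z$ be the vector of their sums divided by $\sqrt q$, and let $Y=f(Z)$.*

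*(a) Averaged over $f$, the law of the sample is within total variation distance $4n^2\sqrt g\,e^{-\lambda g/3}$ of the law of a sample from*

$$P(Y=1\mid X)=1-\exp\{-\exp(\lambda\mathbf 1^\top X/\sqrt q)\}.\tag{3}$$

*(b) Averaged over $f$, every estimator $\hat F$ has $E\|\hat F-F\|_{L^1}\ge c-4n\sqrt g\,e^{-\lambda g/3}$, even if the partition is known.*

Model (3) is a complementary log-log regression on the sum of all predictors, and does not involve the partition. The response is a deterministic function of $g$ indices, yet the data appear to come from a noisy single-index model. The one visible direction is $\mathbf 1$. Its direct sum envelope under the true partition is exactly the span of the $g$ hidden directions.

### 5.2 Misspecified groups

Now suppose the analyst has nominal groups, to which all block notation refers. Let $\mathcal M(\rho)$ be the class of monotone index models that satisfy Assumption 1 with $\nu=2$ and the following two conditions. The vectors $\beta_1,\dots,\beta_g$ are supported on the respective sets of an unknown partition into sets of size $q$. Also,

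$$\sum_{m\ne\ell}|\beta_\ell^{(m)}|_m\le\rho\,|\beta_\ell^{(\ell)}|_\ell,\qquad\ell=1,\dots,g.\tag{4}$$

The class $\mathcal M(0)$ consists of conforming models. With equal loadings and independent predictors, moving a small fraction $\delta$ of each group to another group gives $\rho\approx\sqrt\delta$. A single misplaced predictor per group gives $\rho$ of order $q^{-1/2}$.

**Theorem 5.** *Let $\rho=0$ or $2/\sqrt q\le\rho\le1$. Let the infima range over all subspace estimators of dimension at most $(p-g)/2$, and let $\asymp$ mean equality up to absolute constant factors.*

*(a) If $g\ge C_0\log(2n)$, then*

$$\inf_{\hat{\mathcal T}}\sup_{\mathcal M(\rho)}E\Delta(\hat{\mathcal T})\asymp\min\{1,\ \sqrt{gp/n}+g\rho\}.$$

*(b) If $g\ge C_0\log^2(2n)$, then*

$$\inf_{\hat{\mathcal T}}\sup_{\mathcal M(\rho),\ \Sigma=I_p}E\Delta(\hat{\mathcal T})\asymp\min\{1,\ \sqrt{gp/n}+\sqrt g\,\rho\}.$$

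*Both upper bounds hold for every $g$. They are attained by $\hat{\mathcal E}$ computed from the nominal groups with all $d_\ell=1$.*

Taking $\rho=0$ and $\rho=1$ gives the separation announced in the Introduction.

**Corollary 1.** *Consider monotone index models with $g$ groups of size $q\ge4$, under Assumption 1 with $\nu=2$. If the groups are known, $n\ge Cgp/\epsilon^2$ observations give a $g$-dimensional reduction with expected loss at most $\epsilon$. If they are unknown and $2n\le e^{cg}$, every reduction to dimension at most $(p-g)/2$ has worst-case expected loss at least $c$. For $\Sigma=I_p$, the latter holds when $2n\le e^{c\sqrt g}$.*

Guo et al. (2015) suggested handling inaccurate groups by alternating between inferring the groups and estimating the indices. Under the conditions of Theorem 5, no such scheme improves the worst-case loss by more than a constant factor over leaving the labels uncorrected. When $q\le g^2$, one misplaced predictor per group already forces a constant loss in part (a).

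## 6 Non-normal predictors

Inverse regression is traditionally justified by the linearity condition, that the conditional mean of $X$ given the indices is linear. With many groups, this condition is neither necessary nor sufficient for a polynomial sample size.

**Theorem 6.** *Consider conforming monotone index models with known groups.*

*(a) Suppose $X$ has a known density $e^{-\varphi}$, where $\varphi$ is twice continuously differentiable and $I_p\preceq\nabla^2\varphi\preceq\nu I_p$. Let $\hat u=n^{-1}\sum_iQ([0,Y_i))\nabla\varphi(X_i)$ and $\hat{\mathcal T}=\bigoplus_\ell\operatorname{span}(\hat u^{(\ell)})$. Then $E\Delta(\hat{\mathcal T})\le2\sum_\ell\sqrt{\nu p_\ell/n}$.*

*(b) Suppose instead that $X$ has an unknown density $\omega(\beta_1^\top x,\dots,\beta_g^\top x)\in[1/2,3/2]$ with respect to $N(0,\Sigma)$, where $\nu(\Sigma)\le2$. If $g\ge C_0\log(2n)$ and $p_1\ge2$, every direct sum estimator with $\dim\hat{\mathcal T}_1\le p_1/2$ has worst-case expected loss at least $c$.*

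Part (a) takes the envelope of a score-based average derivative (Stoker, 1986). In part (b), the law of $X$ given the indices is exactly as under normality. Both the linearity and the constant variance conditions therefore hold for the true indices.

## 7 Discussion

We have determined the order of the information lost by groupwise dimension reduction with many groups and normal predictors. For monotone index models, the direct sum envelope finds a nearly sufficient reduction from polynomially many observations. Without the groups, exponentially many are needed in the worst case. By Theorem 4(b), exponentially many are also needed to estimate the regression function, even with the groups. In this setting, reducing the dimension is therefore much easier than fitting the model.

Several questions remain. Our least favorable links are rough, and for smooth or additive links it may be practical to learn the groups. We have not found the sharp rate when $g$ is smaller than $\log n$, nor an upper bound matching the exponential sample size for unknown groups. Assumption 2 excludes effects that are invisible to first inverse moments, such as a purely quadratic one. These call for a version of Theorem 1 based on second inverse moments.

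## Appendix: proofs

### Proof of Lemma 1

The function $F_t$ is smooth in $x$ with bounded gradient. Stein's identity gives

$$E\nabla F_t(X,y)=\Sigma^{-1}E\{XF_t(X,y)\}=tU(y).$$

If $F$ is nondecreasing along $v$, then $v^\top\nabla F_t\ge0$. Hence $v^\top U\ge0$ and $\|v^\top\nabla F_t\|_{L^1}=t\int v^\top U\,dQ$. If $F$ is constant along $v$, apply this to $\pm v$. This proves (a). The argument applies to any bounded $F$, with $U=\Sigma^{-1}E(XF)$.

For (b) we use Pisier's rotation. Write $X=m+W$, where $m=E(X\mid P_{\mathcal T}X)$ is independent of $W$. Let $W'$ be an independent copy of $W$, and put

$$W_\theta=W\sin\theta+W'\cos\theta,\qquad \dot W_\theta=W\cos\theta-W'\sin\theta .$$

For each $\theta$, the pair $(m+W_\theta,\dot W_\theta)$ has the law of $(X,W')$. By Jensen's inequality,

$$\|F_t-E(F_t\mid P_{\mathcal T}X)\|_{L^1}\le\int E|F_t(m+W,y)-F_t(m+W',y)|\,Q(dy).$$

Integrating the derivative in $\theta$, the right side is at most

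$$\int_0^{\pi/2}\!\!\int E|\dot W_\theta^\top\nabla F_t(m+W_\theta,y)|\,Q(dy)\,d\theta\le\frac\pi2EV(W').$$

Finally, $F_t\to F$ in $L^1$ as $t\to1$, and the loss is 2-Lipschitz in $F$ for this norm. ∎

### Proof of Theorem 1

Let $\mathcal T=\bigoplus_\ell\mathcal T_\ell$. By normality, for every $v$,

$$\operatorname{var}(v^\top W)=\min_{b\in\mathcal T}\operatorname{var}\{(v-b)^\top X\}.\tag{5}$$

Since $V$ is a seminorm, Assumption 2, Jensen's inequality and (5) give

$$EV(W)\le\sum_\ell K_\ell\Big\{\int\operatorname{var}\big(U^{(\ell)}(y)^\top W^{(\ell)}\big)Q(dy)\Big\}^{1/2}\le\sum_\ell K_\ell D_\ell(U^{(\ell)},\mathcal T_\ell).$$

Now apply Lemma 1(b). ∎

### Proof of Lemma 2

The singular values of a standard normal $n\times p$ matrix lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $s=\sqrt n/4$ bounds $P(\mathcal A)$.

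For the second assertion it suffices to show, for every $a$ and $y$, that

$$E\big[\{a^\top(\hat U(y)-U(y))\}^21_{\mathcal A}\big]\le Ca^\top\Sigma^{-1}a/n.\tag{6}$$

Indeed, summing (6) over the columns of $\Sigma_\ell^{1/2}$, embedded in $\mathcal S_\ell$, gives $C\operatorname{tr}(\Sigma_\ell\Omega_\ell)/n\le C\nu p_\ell/n$.

By a linear change of variables, take $\Sigma=I_p$ and $a=e_1$. Let $r_i=1(Y_i>y)-U(y)^\top X_i$, so that $E(X_ir_i)=0$. Bessel's inequality gives $\|U(y)\|\le1/2$, so $Er_i^8\le C$.

Let $\xi\in\mathbb R^n$ be the first column of the design matrix. Let $H$ project onto the orthogonal complement of the other columns, and let $\mathcal G$ be the $\sigma$-field that those columns generate. The error in (6) equals $\xi^\top Hr/\xi^\top H\xi$, and $\xi^\top H\xi\ge n/4$ on $\mathcal A$. It remains to prove that $E(\xi^\top Hr)^2\le Cn$.

Let $h=EH_{11}$, let $H^\circ$ be $H$ with its diagonal set to zero, and put $\bar r=E(r\mid\mathcal G)$ and $\tilde r=r-\bar r$. Then

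$$\xi^\top Hr=h\sum_i\xi_ir_i+\sum_i(H_{ii}-h)\xi_ir_i+\xi^\top H^\circ\bar r+\xi^\top H^\circ\tilde r.$$

The first term is a sum of independent centered variables, with second moment at most $Cn$.

For the second, $H_{ii}$ is distributed as a 2-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^n$. Concentration on the sphere gives $E(H_{ii}-h)^4\le C/n^2$. By the Minkowski and Cauchy–Schwarz inequalities, the term has $L^2$ norm at most $C\sqrt n$.

The third has second moment $E\|H^\circ\bar r\|^2\le Cn$, since $\xi$ is independent of $\mathcal G$ and $H^\circ$ has operator norm at most one.

For the fourth, the pairs $(\xi_i,\tilde r_i)$ are independent and centered given $\mathcal G$. Its conditional second moment is therefore

$$\sum_{i\ne j}H_{ij}^2\big\{E(\tilde r_j^2\mid\mathcal G)+E(\xi_i\tilde r_i\mid\mathcal G)E(\xi_j\tilde r_j\mid\mathcal G)\big\}\le2\sum_jE(\tilde r_j^2\mid\mathcal G),$$

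where we used $\sum_iH_{ij}^2\le1$. The expectation of the right side is at most $Cn$. ∎

### Proof of Theorem 2

If $n<16p$, then $R\ge\sqrt{p/n}>1/4$ and there is nothing to prove. Otherwise, let $A$ be any function with values in a subspace of $\mathcal S_\ell$ of dimension at most $d_\ell$. Let $\hat D_\ell$ be $D_\ell$ with $\hat\Sigma_\ell$ in place of $\Sigma_\ell$. By construction, $\hat{\mathcal E}_\ell$ minimizes $\hat D_\ell(\hat U^{(\ell)},\cdot)$ over such subspaces. On $\mathcal A$, therefore,

$$D_\ell(A,\hat{\mathcal E}_\ell)\le\|\hat U^{(\ell)}-A\|_\ell+2\hat D_\ell(\hat U^{(\ell)},\hat{\mathcal E}_\ell)\le4\|\hat U^{(\ell)}-A\|_\ell.\tag{7}$$

By Lemma 1(a), $U^{(\ell)}$ takes values in $\mathcal T_\ell^*$, so we may take $A=U^{(\ell)}$. Theorem 1 and Lemma 2 then give

$$E\Delta(\hat{\mathcal E})\le C\sqrt\nu R+2e^{-n/32}\le C\sqrt\nu R.\qquad∎$$

### Proof of Lemma 3

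For any $z$ and $z'$, put $L(z,z')=\sum_j|z_j-z_j'|$. Then

$$\Lambda(z\wedge z')=\{\Lambda(z)\Lambda(z')\}^{1/2}e^{-\lambda L(z,z')/2}.\tag{8}$$

At $(Z,Z')$ the two factors are independent, because $Z+Z'$ and $Z-Z'$ are. The first has mean $e^{1/4}$.

For the second, $(Z-Z')/\sqrt2$ has covariance $\Gamma\preceq I_k$, with $\det\Gamma=(\lambda^2k)^{-1}$. Its density is thus at most $\sqrt k$ times the standard normal density. For a standard normal variable $G$,

$$Ee^{-|G|/\sqrt2}=2e^{1/4}\Phi(-1/\sqrt2)<2/3 .$$

Convexity in $\lambda$ gives $Ee^{-\lambda|G|/\sqrt2}\le1-\lambda/3$. Hence the second factor has mean at most $\sqrt k\,e^{-\lambda k/3}$, which proves the bound on $\vartheta$.

If $Z$ and $Z'$ share a cell, then $N(Z\wedge Z')\ge1$. So $E\chi\le\vartheta$, and $P(\chi>20\vartheta)\le0.05$. Also,

$$E\alpha=E\exp(G-e^G)\ge e^{1-e}P(|G|\le1)>0.12,$$

so $P(\alpha\ge0.06)\ge0.06$. The two required inequalities therefore hold together with positive probability. ∎

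*Convention.* In the proofs of Theorems 3, 5 and 6 we have $k\ge g/8$. We take $\lambda=1$ in general, and $\lambda=k^{-1/2}$ for the assertions with $\Sigma=I_p$. In either case, Lemma 3 and the condition on $g$ give

$$\vartheta\le\varepsilon n^{-3},\tag{9}$$

where the absolute constant $\varepsilon$ can be made as small as required by increasing $C_0$.

### Proof of Theorem 3

*Step 1: a prior.* Set aside the $k=\lfloor g/4\rfloor$ groups with the smallest values of $K_\ell\sqrt{p_\ell}$, and let $\mathcal L$ index the others. Let $Z\sim N(0,\Gamma)$ consist of the first coordinates of the groups set aside. Let all other coordinates of $X$ be independent standard normal. Since $\Gamma\preceq I_k$ and $\Gamma^{-1}$ has diagonal entries $1+\lambda^2-1/k$, we have $\nu(\Sigma)\le2$. Fix the realization of $\Pi$ from Lemma 3.

For a small absolute constant $a\le1$ and $\ell\in\mathcal L$, put

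$$w_\ell=\frac{aK_\ell\sqrt{p_\ell/n}}{\max(1,R)},\qquad\eta_\ell=\min\Big\{1,\frac{2\max(1,R)}{K_\ell}\Big\}.$$

Then $(3a/4)\min(1,R)\le\sum_{\mathcal L}w_\ell\le1$. Also $w_\ell\eta_\ell\le2a\sqrt{p_\ell/n}$, with equality if $\eta_\ell<1$.

Draw the $\beta_\ell$, $\ell\in\mathcal L$, independently and uniformly from the unit spheres of $\mathcal S_\ell$. Independently, give each cell the label $(\ell,s)$, $s=\pm1$, with probability $w_\ell(1+s\eta_\ell)/2$, and leave it blank otherwise. Let $Y\in\{0,1\}$ have success probability

$$F(x)=\begin{cases}0,&N(z)=0,\\ \tfrac12+\tfrac s4\operatorname{sign}(\beta_\ell^\top x),&z\text{ in a cell labelled }(\ell,s),\\ \tfrac12,&z\text{ in a blank cell},\\ 1,&N(z)\ge2.\end{cases}$$

*Step 2: membership in $\mathcal P$.* The function $F$ uses at most one index per group. It is nondecreasing in $z$, because comparable points with $N=1$ lie in the same cell. So Assumption 2 holds for the groups set aside.

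For $\ell\in\mathcal L$, let $A_\ell^\pm$ be the total probability of the cells labelled $(\ell,\pm1)$, and let $\kappa=(8\pi)^{-1/2}$. Along $v\in\mathcal S_\ell$, the function $F$ is the sum of a constant part and two monotone parts, one for each sign. Since $V$ is subadditive in $F$, Lemma 1(a) gives

$$V(v)\le\kappa(A_\ell^++A_\ell^-)|\beta_\ell^\top v|,\qquad v^\top U=\kappa(A_\ell^+-A_\ell^-)\beta_\ell^\top v .$$

If $\eta_\ell=1$, no cell has the label $(\ell,-1)$, and $F$ is monotone in $\beta_\ell^\top x$. This is always the case when $K_\ell=1$.

If $\eta_\ell<1$, then $K_\ell\ge2/\eta_\ell$, and Assumption 2 holds whenever

$$A_\ell^+-A_\ell^--\tfrac12\eta_\ell(A_\ell^++A_\ell^-)\ge0 .$$

The left side has mean $\alpha w_\ell\eta_\ell/2\ge\alpha a/\sqrt n$ and variance at most $9\chi w_\ell/4$. By Chebyshev's inequality and a union bound, the model lies outside $\mathcal P$ with probability at most $Cn\chi/a^2$.

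*Step 3: the loss.* Given a subspace $\mathcal T$, let $M$ project onto the orthogonal complement of $\mathcal T+\bigoplus_{m\notin\mathcal L}\mathcal S_m$. Then $(I-M)X$ determines $Z$ and $P_{\mathcal T}X$, and it is independent of $MX\sim N(0,M)$.

On a cell labelled $(\ell,s)$, the covariance of $F$ with the standard normal variable $\beta_\ell^\top MX/\|M\beta_\ell\|$ is $s\kappa\|M\beta_\ell\|$. Since $0\le F\le1$, Bessel's inequality yields

$$\Delta(\mathcal T)\ge E\operatorname{var}\{F\mid(I-M)X\}\ge\kappa^2\sum_{\mathcal L}(A_\ell^++A_\ell^-)\,\beta_\ell^\top M\beta_\ell.\tag{10}$$

The cells visited by the sample have total probability at most $n\sqrt\chi\le\alpha/2$, by (9). Given the sample and the $\beta_\ell$, the labels of all other cells retain their prior law. Writing $\hat M$ for the projection associated with $\hat{\mathcal T}$, we obtain

$$E\Delta(\hat{\mathcal T})\ge\tfrac12\kappa^2\alpha\sum_{\mathcal L}w_\ell\,E(\beta_\ell^\top\hat M\beta_\ell).\tag{11}$$

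*Step 4: information.* Consider the averaged model, in which $F$ is replaced on every cell by

$$\tfrac12+\tfrac14\sum_{\mathcal L}w_\ell\eta_\ell\operatorname{sign}(\beta_\ell^\top x)\in[\tfrac14,\tfrac34].$$

Given the $\beta_\ell$ and a design in which no cell is visited twice, the responses have the same law under the prior as under the averaged model. The two joint laws of the sample and the $\beta_\ell$ thus differ by at most $n^2\chi/2$ in total variation.

In the averaged model, deleting the $\ell$th summand changes the law of one observation by a Kullback–Leibler divergence of at most $(w_\ell\eta_\ell)^2/3$. The resulting law does not involve $\beta_\ell$. Hence the mutual information between $\beta_\ell$ and the sample is at most $4a^2p_\ell/3$.

Let $M_\ell$ be the $\ell$th diagonal block of $M$, and put $h_M(\beta_\ell)=\operatorname{tr}(M_\ell)/p_\ell-\beta_\ell^\top M\beta_\ell$. For fixed $M$, this is a centered 2-Lipschitz function on the sphere, so $\log Ee^{th_M}\le Ct^2/p_\ell$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives, in the averaged model and for every $t>0$,

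$$tEh_{\hat M}(\beta_\ell)\le4a^2p_\ell/3+Ct^2/p_\ell .$$

Taking $t=ap_\ell$ shows that $Eh_{\hat M}(\beta_\ell)\le Ca$. Choose $a$ so that $Ca\le1/16$. Since $|h_M|\le1$, returning to the prior adds at most $n^2\chi\le1/16$. By (11),

$$E\Delta(\hat{\mathcal T})\ge\tfrac12\kappa^2\alpha\sum_{\mathcal L}w_\ell\big\{E\operatorname{tr}(\hat M_\ell)/p_\ell-1/8\big\}.\tag{12}$$

*Step 5: conclusion.* For a direct sum estimator, $\operatorname{tr}(\hat M_\ell)\ge p_\ell/2$, so the right side of (12) is at least $c\min(1,R)$.

Suppose instead that all $p_\ell=q$, all $K_\ell=1$ and $\dim\hat{\mathcal T}\le p/2$. Then $w_\ell=a\min(1,R)/g$ and $\sum_{\mathcal L}\operatorname{tr}(\hat M_\ell)\ge|\mathcal L|q-p/2$. The braces in (12) sum to at least $7|\mathcal L|/8-g/2\ge5g/32$, and the same bound follows.

Finally, $\min(1,R)\ge n^{-1/2}$. By (9), the probability $Cn\chi/a^2$ from Step 2 is less than half of our bound when $\varepsilon$ is small. Subtracting it bounds the supremum over $\mathcal P$ from below. ∎

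### Proof of Theorem 4

Take $k=g$ and $f(z)=1\{N(z)\ge1\}$, with $\Pi$ random. For every partition, $Z\sim N(0,\Gamma)$ and $\mathbf 1^\top Z=\mathbf 1^\top X/\sqrt q$. The success probability in (3) is therefore $1-e^{-\Lambda(Z)}$.

(a) Condition on the design, with index vectors $Z_1,\dots,Z_n$. Split $O(Z_i)$ into the part shared with some other $O(Z_j)$ and the remainder. The remainders are disjoint. Define $\tilde Y_i$ like $Y_i$, but use a fresh independent Poisson process, one for each $i$, on the shared part. The $\tilde Y_i$ are independent and follow (3). Moreover,

$$P(Y_i\ne\tilde Y_i\mid\text{design})\le2\sum_{j\ne i}\Lambda(Z_i\wedge Z_j).$$

The total variation distance is thus at most $2n^2\vartheta$, and Lemma 3 applies.

(b) Let $O=\bigcup_iO(Z_i)$. Replace $\Pi$ on $O$ by an independent copy, and let $f^\circ$ and $F^\circ$ be the resulting link and regression function. Given the partition and the design, the responses depend only on $\Pi\cap O$. So $f^\circ$ has the law of $f$ and is independent of the partition and the sample.

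The values $f(z)$ and $f^\circ(z)$ can differ only if one of the two processes has a point in $O\cap O(z)$. Hence

$$E\|F-F^\circ\|_{L^1}\le2n\vartheta.\tag{13}$$

By independence, $E\|\hat F-F^\circ\|_{L^1}\ge E\min(e^{-\Lambda(Z)},1-e^{-\Lambda(Z)})$. This is a positive absolute constant, since $\log\Lambda(Z)$ is standard normal. Combining it with (13) proves (b). ∎

### Proof of Theorem 5

*Step 1: upper bounds.* We may assume $n\ge16p$ and $\rho\le1/2$, since otherwise the bounds are trivial. Normalize $|\beta_\ell^{(\ell)}|_\ell=1$. The $\beta_\ell$ have disjoint supports, so $F$ is nondecreasing along each of them. It is constant along their orthogonal complement. By Lemma 1(a),

$$U(y)=\sum_\ell u_\ell(y)\beta_\ell,\qquad V(v)\le\sum_\ell J_\ell|\beta_\ell^\top v|,$$

where $u_\ell\ge0$ and $J_\ell=(\int u_\ell^2dQ)^{1/2}$. Put $J=\sum_\ell J_\ell$ and $A_\ell(y)=u_\ell(y)\beta_\ell^{(\ell)}$. Condition (4) gives

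$$\sum_\ell\|U^{(\ell)}-A_\ell\|_\ell\le\rho J.\tag{14}$$

By Lemma 1(b), (5) and (4),

$$\Delta(\hat{\mathcal E})\le\frac\pi2\sum_\ell\{\rho J_\ell+D_\ell(A_\ell,\hat{\mathcal E}_\ell)\}.$$

Using (7), (14) and Lemma 2, we get $E\Delta(\hat{\mathcal E})\le C(\sqrt{gp/n}+\rho J)$.

It remains to bound $J$. Bessel's inequality gives $U^\top\Sigma U\le1/4$, so $\|U^{(\ell)}\|_\ell\le\sqrt\nu/2\le1$. Since $\|A_\ell\|_\ell=J_\ell$, (14) gives $J\le g+\rho J$, whence $J\le2g$. If $\Sigma=I_p$, then $\sum_\ell u_\ell^2\le\|U\|^2\le1/4$, whence $J\le\sqrt g/2$.

*Step 2: a prior for the lower bounds.* The last assertion of Theorem 3 already gives the lower bound $c\min(1,\sqrt{gp/n})$, which is at least $cn^{-1/2}$. In view of (9), it suffices to prove, for $\rho\ge2/\sqrt q$ and $k=g$, the further lower bound

$$c\min(1,\lambda g\rho)-Cn^2\vartheta.\tag{15}$$

Let $r=\lfloor\rho^2q/4\rfloor$ and $\delta=r/q\in[\rho^2/8,\rho^2/4]$. Independently for each nominal group $\ell$, choose $r$ of its members uniformly at random and move them to true group $\ell+1$, with subscripts modulo $g$. Use this random partition in the model of Theorem 4. Thus $\sqrt q\,\beta_\ell$ is the indicator vector of true group $\ell$.

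Under $\Sigma_{[\lambda]}$, a sum of $m\le q$ coordinates has variance between $m/2$ and $m$. The ratio of the two norms in (4) is therefore at most $\{2r/(q-r)\}^{1/2}\le2\sqrt\delta\le\rho$. So the model belongs to $\mathcal M(\rho)$.

*Step 3: the loss of a fixed subspace.* Fix the partition and a subspace $\mathcal T$. Let $M$ now project onto the orthogonal complement of $\mathcal T+\operatorname{span}(\mathbf 1)$. We claim that, on averaging over $f$,

$$E\Delta(\mathcal T)\ge c\min\Big(1,\lambda\sum_\ell\|M\beta_\ell\|\Big).\tag{16}$$

Let $\tilde X$ be a conditionally independent copy of $X$ given $P_{\mathcal T}X$, with index vector $\tilde Z$. Because $f$ takes values in $\{0,1\}$, we have $\Delta(\mathcal T)=P\{f(Z)\ne f(\tilde Z)\mid f\}$.

Put $L=L(Z,\tilde Z)$. Since $\Sigma_{[\lambda]}M=M$, we have $\operatorname{var}(\beta_\ell^\top X\mid P_{\mathcal T}X)\ge\|M\beta_\ell\|^2$. Consequently $EL\ge\sum_\ell\|M\beta_\ell\|$.

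The variable $L$ is a sum of absolute values of centered normal variables, so Minkowski's inequality gives $EL^2\le(\pi/2)(EL)^2$. By the Paley–Zygmund inequality, $P(L\ge EL/2)\ge1/(2\pi)$. Each of $|\log\Lambda(Z)|$ and $|\log\Lambda(\tilde Z)|$ exceeds 2 with probability less than $0.046$. With probability at least $0.06$, therefore, $L\ge EL/2$ and both $\Lambda(Z)$ and $\Lambda(\tilde Z)$ lie in $[e^{-2},e^2]$.

Fix such a pair $(z,\tilde z)$, ordered so that $\Lambda(z)\le\Lambda(\tilde z)$. By (8),

$$\Lambda(\tilde z)-\Lambda(z\wedge\tilde z)\ge e^{-2}(1-e^{-\lambda L/2}).$$

The probability over $\Pi$ that $f(z)=0$ and $f(\tilde z)=1$ is then

$$e^{-\Lambda(z)}\big[1-e^{-\{\Lambda(\tilde z)-\Lambda(z\wedge\tilde z)\}}\big]\ge c\min(1,\lambda L).$$

This proves (16).

*Step 4: averaging over the partition.* Keep $\mathcal T$ fixed, with $\dim\mathcal T\le(p-g)/2$. Let $P_\ell$ project onto the vectors in $\mathcal S_\ell$ whose coordinates sum to zero, and let $P_0=\sum_{\ell=1}^g P_\ell$. Since $P_0\mathbf 1=0$ and $\operatorname{tr}P_0=p-g$, we have

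$$\operatorname{tr}(MP_0)\ge p-g-\dim\mathcal T\ge g(q-1)/2 .$$

Let $\zeta_\ell$ be the centered indicator vector of the members moved out of nominal group $\ell$, divided by $\sqrt q$. Put $s^2=\delta(1-\delta)$, so that $s\ge\rho/4$. The $\zeta_\ell$ are independent, and

$$\beta_\ell-E\beta_\ell=\zeta_{\ell-1}-\zeta_\ell,\qquad\|\zeta_\ell\|=s,\qquad\operatorname{var}(\zeta_\ell)=s^2P_\ell/(q-1).$$

Let $(\beta_\ell')$ be an independent copy of $(\beta_\ell)$, and put $S=\sum_\ell\|M(\beta_\ell-\beta_\ell')\|$. Each summand is at most $\sqrt8\,s$. Hence $S\le S_*:=\sqrt8\,gs$, and

$$ES\ge\frac1{\sqrt8\,s}\sum_\ell E\|M(\beta_\ell-\beta_\ell')\|^2=\frac{4s^2\operatorname{tr}(MP_0)}{\sqrt8\,s\,(q-1)}\ge\frac{S_*}4 .$$

By the triangle inequality and concavity,

$$2E\min\Big(1,\lambda\sum_\ell\|M\beta_\ell\|\Big)\ge E\min(1,\lambda S)\ge\tfrac14\min(1,\lambda S_*)\ge c\min(1,\lambda g\rho).\tag{17}$$

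*Step 5: conclusion.* Let $\hat{\mathcal T}$ be an estimator, with associated projection $\hat M$. By (13), replacing $f$ by $f^\circ$ in the loss changes its expectation by at most $4n\vartheta$. Since $f^\circ$ is independent of the partition and the sample, (16) applies conditionally and gives

$$E\Delta(\hat{\mathcal T})\ge cE\min\Big(1,\lambda\sum_\ell\|\hat M\beta_\ell\|\Big)-4n\vartheta .$$

By the proof of Theorem 4(a), the joint law of the partition and the sample is within $2n^2\vartheta$ of a product law in which the partition has its prior distribution. Under that product law, (17) applies conditionally on the sample. This proves (15). ∎

### Proof of Theorem 6

(a) Fix $y$ and a direct sum $\mathcal T$. Suppose first that $f(\cdot\,;y)$ is smooth with bounded gradient. Given $P_{\mathcal T}X$, the negative log density of $(I-P_{\mathcal T})X$ has Hessian at least the identity on $\mathcal T^\perp$. Such a law is the image of a standard normal law under a 1-Lipschitz map (Caffarelli, 2000). The rotation argument of Lemma 1 therefore gives

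$$E|F-E(F\mid P_{\mathcal T}X)|\le\sqrt{\pi/2}\,E\|(I-P_{\mathcal T})\nabla F\|\le\sqrt{\pi/2}\sum_\ell u_\ell(y)\|(I-P_{\mathcal T})\beta_\ell\|,$$

where $u_\ell(y)=E\partial_\ell f\ge0$. Integration by parts shows that $E\{F\nabla\varphi(X)\}=\sum_\ell u_\ell(y)\beta_\ell$.

A general monotone $f$ is a bounded almost everywhere limit of its mollifications, which are smooth and monotone. So the last identity, with $u_\ell\ge0$, and the inequality between the outer terms of the display hold in general.

Integrate over $y$ and put $u=E\hat u$. Since the $u_\ell$ are nonnegative,

$$\Delta(\hat{\mathcal T})\le2\sum_\ell\|(I-P_{\hat{\mathcal T}_\ell})u^{(\ell)}\|\le2\sum_\ell\|\hat u^{(\ell)}-u^{(\ell)}\|.$$

Finally, $E(\partial_j\varphi)^2=E\partial_j^2\varphi\le\nu$ for each coordinate $j$. Hence $E\|\hat u^{(\ell)}-u^{(\ell)}\|^2\le\nu p_\ell/n$.

(b) Use the reference normal law and the cells from the proof of Theorem 3, now setting aside groups $2,\dots,g$. Draw $\beta_1$ uniformly from the unit sphere of $\mathcal S_1$, and give each cell an independent fair sign $s$. Write $\sigma=\operatorname{sign}(\beta_1^\top x)$. On a cell with sign $s$, put

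$$F=\tfrac12+\tfrac s4+\tfrac\sigma8,\qquad\omega=1-\tfrac{s\sigma}2 .$$

Off the cells put $\omega=1$, with $F=0$ where $N=0$ and $F=1$ where $N\ge2$. This is a conforming monotone index model. Under the reference law, $\omega$ has conditional mean one given $Z$, so it is a density and leaves the law of $Z$ unchanged.

Averaging over $s$ turns $\omega$ into $1$ and $\omega F$ into $1/2$. Hence, when no cell is visited twice, the law of the sample does not involve $\beta_1$. It follows that $E(\beta_1^\top\hat M\beta_1)\ge1/2-n^2\chi\ge1/4$, where $\hat M$ is as in (11).

The loss is at least the least mean squared error of approximating $F$ by a function of $P_{\hat{\mathcal T}}X$. Since $\omega\ge1/2$, this error is at least half of its value under the reference law. The argument for (10) then gives

$$\Delta(\hat{\mathcal T})\ge\tfrac18\alpha\kappa^2\,\beta_1^\top\hat M\beta_1 .$$

Taking expectations completes the proof. ∎
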